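# Effective penalty and critical temperature of the Bayesian lasso and its stationary phase approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian lasso has two hyper-parameters, a penalty $\mu$ and an inverse temperature $\tau$, and its posterior mean can be approximated by solving a set of saddle point equations. We ask what the temperature does to the fit when the number of predictors $p$ is much larger than the sample size $n$. For Gaussian predictors and a sparse signal, it changes the penalty. Whenever $\mu_{\rm eff}=\mu+p/(2n\mu\tau)$ exceeds the noise threshold, the posterior mean and its stationary phase approximation both behave as a lasso with penalty $\mu_{\rm eff}$, followed by a dense fit to a fraction of its residual. This gives their asymptotic losses with exact constants, and a necessary and sufficient condition on the temperature for exact minimaxity. The result includes the limit $\mu\to0$, $\tau\to\infty$, where the posterior fits the noisy data exactly. Approached in the right direction, this limit is minimax among all interpolating estimators, including the constant.

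## 1 Introduction

The lasso [1] estimates a sparse vector of regression coefficients by the mode of a posterior distribution with a double-exponential prior. The Bayesian lasso [2] uses the whole posterior, which depends on the penalty $\mu$ and also on an inverse temperature $\tau$. Michoel [3] approximated its mean by the solution $\hat x_\tau$ of a set of saddle point equations, which is cheap enough to compute that both hyper-parameters can be tuned. He also proposed a formula for $\tau$, and observed that for $p>n$ an attempt to estimate all hyper-parameters together degenerates to $\mu=0$, $\tau=\infty$. This raises a question about the $(\mu,\tau)$-plane. How does temperature trade against penalty when $p\gg n$, and is the degenerate corner a bad place to be?

Existing theory covers small parts of this plane. For an orthogonal design, the untempered posterior contracts too slowly [4]. Dalalyan, Grappin and Paris [5] proved, for general designs, that the posterior mean satisfies a lasso oracle inequality for the in-sample loss, with an additional term $2p/\tau$. This is informative only at very low temperatures.

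Estimators in the corner interpolate the data. The interpolator of least $\ell_1$-norm has a loss that decays only as $1/\ln(p/n)$ [6]. Every interpolator has a loss of order at least $n/p$, and the optimal order is reached by an explicit two-stage construction [7]. Rates within logarithmic factors of the optimum are known in certain regimes for least $\ell_q$-norm interpolation with one relevant predictor [8], and for a specially parametrized gradient descent [9].

Here we determine the loss of the posterior mean, of $\hat x_\tau$ and of a posterior draw in a region that includes arbitrarily high temperatures and the corner. It is known that many weak predictors act as a ridge penalty [10, 11], and fits with a sparse and a dense part have been built deliberately [7, 9, 12]. We show that the double-exponential prior produces such a fit by itself, and identify both parts. The consequences are a sharp critical temperature, a guarantee for the temperature formula of [3], and the exact minimax loss of interpolation.

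## 2 Analytic results

Let $A\in\mathbb R^{n\times p}$ have rank $n$ and let $y\in\mathbb R^n$. In the notation of [3], the posterior density is proportional to $e^{-\tau\mathcal L(x)}$, where
$$\mathcal L(x)=\frac1{2n}\|y-Ax\|^2+2\mu\|x\|_1 .$$
The prior has scale $b=1/(2\mu\tau)$, and we use $(\mu,b)\in[0,\infty)\times(0,\infty)$ as coordinates. The corner $\mu=0$, $\tau=\infty$ then becomes a half-line. On it, the posterior has density proportional to $e^{-\|x\|_1/b}$ on $\{x:Ax=y\}$. Posterior averages are written $\langle\cdot\rangle$, and $\bar x=\langle x\rangle$.

The stationary phase estimator $\hat x_\tau$ solves
$$x_j=b\,h(u_j),\qquad u=A^\top\theta\in(-1,1)^p,\qquad y-Ax=2n\mu\,\theta,\qquad h(t)=\frac{2t}{1-t^2}. \tag{1}$$
For $\mu>0$ these are the saddle point equations of [3], with saddle point $\mu u$. They have a unique solution for every $\mu\ge0$, because $\theta$ minimizes the strictly convex function $n\mu\|\theta\|^2-b\sum_j\ln(1-u_j^2)-\theta^\top y$.

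We assume that $y=Ax^*+\varepsilon$, where $A$ has independent $\mathcal N(0,1)$ entries, $\varepsilon\sim\mathcal N(0,\sigma^2\mathbb 1)$ is independent of $A$, and $x^*$ has at most $s\ge1$ non-zero entries. The noise level $\sigma>0$ is fixed, and
$$n\to\infty,\qquad p/n\to\infty,\qquad (s\ln p)/n\to0 .$$
The loss $\|\tilde x-x^*\|^2$ of an estimator $\tilde x$ equals its excess prediction error on a new sample. Put
$$\ell=\ln\frac ps,\qquad \mu_0=\sigma\sqrt{\frac{\ell}{2n}},\qquad \rho=4s\mu_0^2=\frac{2\sigma^2s\ell}{n}.$$
Su and Candès [13, Theorem 1.3] proved that, for every $\gamma>0$,
$$\inf_{\tilde x}\ \sup_{x^*}\ \mathbb P\big(\|\tilde x-x^*\|^2>(1-\gamma)\rho\big)\to1. \tag{2}$$
We call $\tilde x$ *exactly minimax* if $\sup_{x^*}\mathbb P(\|\tilde x-x^*\|^2>(1+\gamma)\rho)\to0$ for every $\gamma>0$. Bounds on worst-case losses are meant in this probabilistic sense throughout.

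Equation (1) suggests the result. For most irrelevant predictors $u_j$ is small and $x_j\approx2bu_j$. Since $AA^\top\approx p\mathbb 1$, together they contribute about $2bp\,\theta$ to the fit. The relevant predictors, for which $u_j\approx\pm1$, therefore see the residual $2n(\mu+bp/n)\theta$. This leads to the definitions
$$\mu_{\rm eff}=\mu+\frac pn\,b=\mu+\frac{p}{2n\mu\tau},\qquad \kappa=1-\frac{\mu}{\mu_{\rm eff}}\in(0,1]. \tag{3}$$
Let $x^\circ$ be the signal soft-thresholded at the effective penalty, and $B$ its squared bias:
$$x^\circ_j=\operatorname{sgn}(x_j^*)\big(|x_j^*|-2\mu_{\rm eff}\big)_+,\qquad B=\|x^\circ-x^*\|^2\le4s\mu_{\rm eff}^2 .$$

**Theorem 1.** *Fix $\eta>0$, and let $\tilde x$ be either $\bar x$ or $\hat x_\tau$. If $\mu_{\rm eff}\ge(1+\eta)\mu_0$, then with probability $1-o(1)$,*
$$\Big\|\tilde x-x^\circ-\frac\kappa pA^\top(y-Ax^\circ)\Big\|^2=o\Big(s\mu_{\rm eff}^2+\kappa^2\sigma^2\frac np\Big), \tag{4}$$
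$$\|\tilde x-x^*\|^2=B+(1+o(1))\,\kappa^2\sigma^2\frac np+o(s\mu_{\rm eff}^2), \tag{5}$$
$$\frac1n\|A(\tilde x-x^*)\|^2=(1-\kappa)^2B+(1+o(1))\,\kappa^2\sigma^2+o(s\mu_{\rm eff}^2), \tag{6}$$
$$\big\langle\|x-x^*\|^2\big\rangle=B+(1+o(1))\,2pb^2+o(s\mu_{\rm eff}^2). \tag{7}$$
*All $o$-terms are uniform in $x^*$, $\mu$ and $b$. For any fixed $c>0$, with probability $1-o(1)$ the relations hold simultaneously for all such pairs with $\mu,b\in[p^{-c},p^c]$.*

Letting $b\to0$ in (4) shows that the ordinary lasso with penalty $\mu_{\rm eff}$ is within $o(\sqrt s\,\mu_{\rm eff})$ of $x^\circ$. Thus $\tilde x$ is that lasso plus a fraction $\kappa$ of the least-norm fit to its residual. For signals with $B\asymp s\mu_{\rm eff}^2$, the difference between $\hat x_\tau$ and $\bar x$ is negligible compared with their error. The last sentence of the theorem allows the hyper-parameters to depend on the data.

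The proof is given in Appendices A and B. The main difficulty is that the posterior of the irrelevant coefficients is not strongly log-concave, and is singular when $\mu=0$. A correlation inequality in the variances of the normal mixture representation replaces strong convexity. It bounds the curvature of their marginal log-likelihood for all responses and temperatures at once, with the sharp constant. The fixed-dimensional expansion of [3] is not used.

## 3 Choice of the hyper-parameters

At fixed $\tau$, the map $\mu\mapsto p/(2n\tau\mu)$ preserves $\mu_{\rm eff}$ and exchanges $\kappa$ with $1-\kappa$. Below its fixed point, weakening the penalty increases the shrinkage of the relevant coefficients. From (3),
$$4\kappa(1-\kappa)=\frac{\tau_c}{\tau}\,\frac{\mu_0^2}{\mu_{\rm eff}^2},\qquad\text{where}\quad\tau_c=\frac{4p}{\sigma^2\ln(p/s)}. \tag{8}$$
Hence the smallest effective penalty available at a given temperature is $\mu_0\sqrt{\tau_c/\tau}$. In the following corollaries, proved in Appendix C, $\tilde x$ is again either $\bar x$ or $\hat x_\tau$.

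**Corollary 1 (critical temperature).** *Let $\tau$ be a deterministic sequence. There is a deterministic sequence $\mu$ for which $\tilde x$ is exactly minimax if and only if*
$$\liminf\frac{\tau}{\tau_c}\ge1\qquad\text{and}\qquad\Big(\frac{\tau_c}{\tau}\Big)^2\frac{\sigma^2n}{p}=o(\rho). \tag{9}$$
*If $\sigma^2n/p=o(\rho)$, the least worst-case loss over $\mu$ is $(1+o(1))\,\rho\max(1,\tau_c/\tau)$.*

The term $2p/\tau$ in [5] is $O(\rho)$ only when $\tau\gtrsim(n/s)\tau_c$. That bound concerns the in-sample loss. For this loss, (6) and (8) show that on the branch $\kappa\le\frac12$ the cost of the dense part is at most $(\frac14+o(1))\sigma^2(\tau_c/\tau)^2$, which is quadratic rather than linear in the temperature.

The temperature formula of [3] lies on the good side of $\tau_c$.

**Corollary 2 (plug-in temperature).** *Let $\|x^*\|=O(1)$, $\mu=(1+\eta)\mu_0$ and $\tau=(p+n/2)/\min_x\mathcal L(x)$. With probability tending to one, $\tau\ge(\frac12-o(1))\,\ell\,\tau_c$ and*
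$$\|\tilde x-x^*\|^2\le(1+o(1))\Big[(1+\eta)^2\rho+\frac{\sigma^2n}{4p\ell^2}\Big].$$

In the corner there is no explicit penalty, but $\mu_{\rm eff}=pb/n$ is still positive.

**Corollary 3 (optimal interpolation).** *Let $\mu=0$ and $b=(1+\eta_n)\,n\mu_0/p$, where $\eta_n\downarrow0$ sufficiently slowly. Then $A\tilde x=y$, and the worst-case loss of $\tilde x$ is*
$$(1+o(1))\,\sigma^2\Big(\frac{2s\ln(p/s)}{n}+\frac np\Big). \tag{10}$$
*No estimator that interpolates the data has an asymptotically smaller worst-case loss.*

When $ps\ell\gg n^2$, the mean of a posterior that assumes there is no noise is therefore exactly minimax among all estimators. For comparison, the bound in [9] is of order $\sigma^2s\ln^4p\,(\ln p/n+n/p)$, and for Gaussian designs it requires $n$ of order at least $s^4$.

**Remark.** The proof for $\hat x_\tau$ uses only that $h:(-1,1)\to\mathbb R$ is a smooth odd bijection with $h'\ge h'(0)=2$. Consider gradient flow on the diagonal network $x=w_+^k-w_-^k$ of fixed depth $k\ge3$, with all weights initially equal to $a>0$. By [14, Theorem 3], if the flow converges to an interpolator, its limit solves (1) with
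$$\mu=0,\qquad b=qa^k,\qquad h(t)=\frac{(1-t)^{-q}-(1+t)^{-q}}q,\qquad q=\frac k{k-2}.$$
With $a$ chosen according to Corollary 3, this limit also attains (10).

## 4 Conclusions

When $p\gg n$, the irrelevant coefficients of the Bayesian lasso absorb a fraction of the residual, and this raises the penalty felt by the relevant ones. The saddle point equations of [3] reproduce the effect with the correct constants. It sets a highest temperature at which minimax estimation is possible, and it supplies all the regularization needed in the corner $\mu=0$, $\tau=\infty$.

The results are asymptotic and concern independent Gaussian predictors without a ridge term. The optimal hyper-parameters depend on $\sigma$ and $\ln(p/s)$. No formula for the loss is claimed when $\mu_{\rm eff}<\mu_0$, although the necessity statement in Corollary 1 covers that region. Correlated predictors would require a replacement for the independence argument in Lemma 4.

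# Appendices

## A Basic results for sub-models

### A.1 Units and conventions

By scale equivariance we may take $\sigma^2=n$. We then divide $A$, $y$ and $\varepsilon$ by $\sqrt n$. The columns $a_j$ of $A$ are now $\mathcal N(0,\mathbb 1/n)$, and $\varepsilon\sim\mathcal N(0,\mathbb 1)$. Put
$$T=2\mu b=\frac1\tau,\qquad v=T+\frac{2b^2p}{n},\qquad L=\frac vb=2\mu_{\rm eff},\qquad R=L\sqrt s .$$
Then
$$T/v=1-\kappa,\qquad 2b/L=2b^2/v=\kappa n/p\to0,$$
and the hypothesis of Theorem 1 reads $L\ge(1+\eta)\sqrt{2\ell}$. Note that $\ell\to\infty$ and $\ln p\le s\ell=o(n)$.

Fix $(1+\eta)^{-1}<\alpha<\beta<1$, and a set $S$ of size $s$ containing the support of $x^*$. Call a set $K$ of columns *large* if $|K^c|\le2s+1$. Call $I$ *admissible* if $S\subseteq I$ and $|I|\le2s$; there are at most $e^{2s\ell}$ such sets. Constants $C$ and $o$-terms never depend on $x^*$, $T$, $b$ or these sets, and $n$ is taken sufficiently large.

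Let $w_j=0$ for $j\in S$. For $j\notin S$, let $w_j$ be $a_j^\top\varepsilon$ truncated at $\pm\alpha(1+\eta)\sqrt{2\ell}$. With probability tending to one:

- **(E1)** $\|\frac npA_KA_K^\top-\mathbb 1\|=o(1)$ for all large $K$.
- **(E2)** $\|A_J\|^2\le C\big(1+\frac{|J|}n\ln\frac{ep}{|J|}\big)$ for all non-empty $J$.
- **(E3)** $\|A_J^\top A_J-\mathbb 1\|=o(1)$ for all $|J|\le2s$.
- **(E4)** $\|\varepsilon\|^2=(1+o(1))n$ and $\|A^\top\varepsilon-w\|^2\le s\sqrt\ell$.

The first three follow from the Gaussian tail bounds for extreme singular values [15] and a union bound. For (E4), given $\varepsilon$ with $\|\varepsilon\|^2=(1+o(1))n$, the expectation of $\|A^\top\varepsilon-w\|^2$ is at most $2s+Cp\,e^{-(1-o(1))\alpha^2(1+\eta)^2\ell}=O(s)$, and Markov's inequality applies.

We need one consequence of (E1) and (E2). If $K$ is large, $|u_j|\le1$ and $\sum_{j\in K}u_j^2\le Cp/\ell$, then
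$$\sum_{j\in K}|u_j|\,(a_j^\top r)^2=o(p/n)\,\|r\|^2\qquad\text{for all }r\in\mathbb R^n. \tag{11}$$
Indeed, (E1) bounds the terms with $|u_j|\le\ell^{-1/4}$. There are at most $Cp\ell^{-1/2}$ other terms, and (E2) bounds those.

### A.2 A common representation of the two estimators

For large $K$ and $r\in\mathbb R^n$ we define coefficients $x_K$, a positive diagonal matrix $V$, the matrix $\Sigma=T\mathbb 1+A_KVA_K^\top$, an average $\langle\cdot\rangle_{K,r}$, a vector $u$ and a *response map* $G_K(r)$. There are two cases.

**(P) Posterior.** As in [2], let the $V_j$ be independent exponentials of mean $2b^2$, and let $x_j\mid V\sim\mathcal N(0,V_j)$. Condition on $A_Kx_K+\sqrt T\xi=r$, where $\xi$ is an independent standard normal vector. The conditioning variable has density $f_K(r)=\mathbb E_V\,\mathcal N(r;0,\Sigma)$, which is even and log-concave. Set
$$G_K=-v\nabla\ln f_K,\qquad u_j=\langle\operatorname{sgn}x_j\rangle_{K,r}.$$
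This includes $T=0$, because $\Sigma$ remains invertible. The integrability established in A.3 justifies differentiation under the integral.

**(S) Saddle point.** Let $\theta$ solve $r=T\theta+A_Kx_K$, with $x_j=bh(u_j)$ and $u=bA_K^\top\theta$. Set $G_K(r)=v\theta$ and $V_j=b^2h(u_j)/u_j\ge2b^2$, with $V_j=2b^2$ if $u_j=0$. The average is evaluation at this solution.

In both cases $G_K$ is odd, and
$$G_K(r)=v\langle\Sigma^{-1}\rangle r,\qquad\langle x_K\rangle=\langle VA_K^\top\Sigma^{-1}r\rangle,\qquad Lu=A_K^\top G_K(r). \tag{12}$$
In case (P), the last identity follows by differentiating
$$f_K(r+ta_j)=\frac1{2b}\int e^{-|z+t|/b}f_{K\setminus j}(r-za_j)\,dz$$
at $t=0$.

The full model has $K=\{1,\dots,p\}$ and $r=y$, and we write $G$ for its response map. In it, $\langle x\rangle=\tilde x$ and
$$y-A\tilde x=(1-\kappa)G(y). \tag{13}$$
If $I$ is admissible and $K=I^c$, then conditionally on $x_I$ the pair $(x_K,V_K)$ follows $\langle\cdot\rangle_{K,\,y-A_Ix_I}$, and
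$$G(y)=\big\langle G_K(y-A_Ix_I)\big\rangle. \tag{14}$$
In case (P) this holds because $x_I$ has density proportional to $e^{-\|x_I\|_1/b}f_K(y-A_Ix_I)$. In case (S) it follows from uniqueness of the solution.

### A.3 A uniform bound on the response map

Put $W=V/(2b^2)$, $M=\frac npA_KWA_K^\top$ and $\Lambda=1/\lambda_{\min}(M)$, so that $\Sigma/v=(1-\kappa)\mathbb 1+\kappa M$. Let $\nu_K$ be the law of $W$ with density proportional to $\det(M)^{-1/2}e^{-\sum_jW_j}$. It depends only on $A_K$. We claim that with probability tending to one:

- **(E5)** $\nu_K$ is well defined and $\nu_K(\Lambda^2)\le1+o(1)$ for all large $K$.

Fix $\gamma>0$, and let $\mathbb E_W$ refer to independent standard exponentials. Jensen's inequality and (E1) give $\mathbb E_W\det(M)^{-1/2}\ge2^{-n/2}$. Hence
$$\nu_K(\Lambda^2)\le(1+\gamma)^2+2^{n/2}\,\mathbb E_W\big[\Lambda^{n/2+2}\mathbf 1_{\Lambda>1+\gamma}\big]. \tag{15}$$
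We estimate the last term under the joint law of $W$ and $A$.

First, $\mathbb P(\Lambda>1+\gamma)\le e^{-c_\gamma p}$. To see this, truncate the $W_j$ at a constant large enough that their mean exceeds $(1+\gamma)^{-1/2}$. This decreases $M$. For a unit vector $z$, the truncated $p\,z^\top Mz$ is a sum of $|K|$ independent sub-exponential variables. Bernstein's inequality on a $\frac14$-net of size $9^n=e^{o(p)}$ gives the bound.

Second, $\mathbb E\Lambda^{n+4}\le C^n$. Let $J$ index the $\lceil|K|/2\rceil$ largest $W_j$, and let $W_*$ be the smallest of these. Then
$$\Lambda\le W_*^{-1}\cdot p\|\Gamma^+\|^2,$$
where $\Gamma=\sqrt nA_J$ is standard Gaussian and independent of $W$, and $\Gamma^+$ is its pseudoinverse. We have $\mathbb P(W_*\le t)\le2^{|K|}t^{|K|/2}$. For an $n\times(n+m)$ standard Gaussian matrix with $m\ge4$ and for $t\ge1$, [16, Proposition 10.4] gives
$$\mathbb P\big(\|\Gamma^+\|\ge te\sqrt{n+m}/(m+1)\big)\le t^{-(m+1)}.$$
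So each of the two factors exceeds $Ct$ with probability at most $t^{-p/5}$. Since $n=o(p)$, the moment bound follows.

By Cauchy–Schwarz, the last term of (15) has expectation at most $e^{-c_\gamma p/3}$. There are $e^{o(n)}$ large sets. Markov's inequality and a union bound, followed by letting $\gamma\to0$ slowly, prove (E5).

Let $\mathcal E$ be the event (E1)–(E5). It does not depend on $(T,b)$. Call $A_K$ *regular* if all instances of (E1)–(E3) and (E5) that involve only columns in $K$ hold. The next three lemmas assume only that $A_K$ is regular. The use of a correlation inequality in the variances of a normal mixture follows [17].

**Lemma 1.** *There is a sequence $\gamma_n\to0$ such that, for all large $K$ and all $r$, $T$ and $b$,*
$$\big\langle\|v\Sigma^{-1}\|^2\big\rangle_{K,r}^{1/2}\le1+\kappa\gamma_n,\qquad 0\preceq\nabla G_K(r)\preceq(1+\kappa\gamma_n)\mathbb 1 .$$

*Proof.* Consider case (P). The mixed second derivatives of the log-density of $\nu_K$ are $\frac12(\frac np\,a_i^\top M^{-1}a_j)^2\ge0$. By the FKG inequality [18], increasing functions of $W$ are therefore non-negatively correlated under $\nu_K$. The posterior density of $W$ relative to $\nu_K$ is proportional to
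$$\det\big(\mathbb 1+\tfrac{1-\kappa}{\kappa}M^{-1}\big)^{-1/2}\,e^{-r^\top\Sigma^{-1}r/2}.$$
This is increasing in every $W_j$, whereas $\Lambda^2$ is decreasing. Hence $\langle\Lambda^2\rangle\le\nu_K(\Lambda^2)\le(1+\gamma_n)^2$. The first claim follows from
$$\|v\Sigma^{-1}\|=(1-\kappa+\kappa/\Lambda)^{-1}\le1-\kappa+\kappa\Lambda .$$
The second follows from log-concavity of $f_K$ and the identity $\nabla G_K=v\langle\Sigma^{-1}\rangle-v\operatorname{Cov}(\Sigma^{-1}r)$.

In case (S), $\nabla G_K=v\big(T\mathbb 1+b^2A_K\operatorname{diag}(h'(u))A_K^\top\big)^{-1}$. Both claims follow from $V_j\ge2b^2$, $h'\ge2$ and (E1). ∎

### A.4 Coordinates below the threshold

**Lemma 2.** *Let $|K^c|\le2s$, $j\in K$ and $|u_j|\le\beta$. Then*
$$\langle V_j^2\rangle\le Cb^4,\qquad\big|\langle V_j\rangle-2b^2\big|\le b^2\big(C|u_j|+o(1)\big). \tag{16}$$
*In case (P), the second bound also holds with $x_j^2$ in place of $V_j$.*

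*Proof.* Case (S) follows from smoothness of $h$. In case (P), the variable $z=x_j/b$ has density proportional to $e^{-|z|}f_{K\setminus j}(r-bza_j)$. Write this as a multiple of $e^{-|z|+tz-\phi(z)}$ with $\phi(0)=\phi'(0)=0$. Lemma 1 for $K\setminus j$ gives $0\le\phi''\le2b^2/v\le n/p$.

Put $\beta'=(1+\beta)/2$. Uniformly for $|t|\le\beta'$, deleting $\phi$ changes the means of $\operatorname{sgn}z$, $|z|$ and $z^2$ by $o(1)$. Without $\phi$ these means are $t$, $1+O(|t|)$ and $2+O(|t|)$. For fixed $\phi$, the mean of $\operatorname{sgn}z$ increases with $t$. Thus $|u_j|\le\beta$ forces $|t|\le\beta'$, and then $t=u_j+o(1)$.

Given $x_j$, the law of $V_j$ is the same as under the prior, and has first two moments $b^2(1+|z|)$ and $b^4(3+3|z|+z^2)$. The claims follow. ∎

Let $\Pi_J$ denote the orthogonal projection onto the span of the columns in $J$.

**Lemma 3.** *Let $K$ be large, and let $\langle\cdot\rangle$ be any average over $V$ with $\langle\|v\Sigma^{-1}\|^2\rangle\le1+o(1)$. Suppose that (16) holds for all $j\in K\setminus J$, with numbers $|u_j|\le1$ satisfying $\sum_ju_j^2\le Cp/\ell$. Then for every $r$,*
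$$\big\langle\|v\Sigma^{-1}r-r\|^2\big\rangle\le o(\|r\|^2)+2\|\Pi_Jr\|^2 .$$

*Proof.* Let $r'=r-\Pi_Jr$. The columns in $J$ do not contribute to $r'^\top\Sigma r'$, so (16), (11) and (E1) give $\langle r'^\top\Sigma r'\rangle\le(1+o(1))v\|r'\|^2$. Completing the square,
$$v\langle r^\top\Sigma^{-1}r\rangle\ge2r^\top r'-v^{-1}\langle r'^\top\Sigma r'\rangle\ge(1-o(1))\|r'\|^2 .$$
Insert this in the expansion of $\langle\|v\Sigma^{-1}r-r\|^2\rangle$. ∎

## B Proof of Theorem 1

### B.1 Linearization of the response map

For admissible $I$ and $\delta\in\mathbb R^I$, put $r_\delta=\varepsilon+A_I\delta$. This equals $y-A_Ix_I$ when $\delta=x_I^*-x_I$.

**Lemma 4.** *Fix $\gamma,D>0$. On $\mathcal E$, except for an event of probability at most $e^{-Ds\ell}$,*
$$\big\|A_I^\top\big(G_{I^c}(r_\delta)-r_\delta\big)\big\|\le\gamma R\qquad\text{for all admissible }I\text{ and all }\|\delta\|\le2R .$$

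*Proof.* Fix $I$ and $\delta$, let $K=I^c$, and condition on a regular $A_K$. Then $r=r_\delta$ is $\mathcal N(0,\omega^2\mathbb 1)$ with $\omega^2=1+\|\delta\|^2/n$, and
$$\frac{\omega^2\ell}{L^2}\le\frac{\ell}{L^2}+\frac{4s\ell}n\le\frac1{2(1+\eta)^2}+o(1). \tag{17}$$

By (12) and Lemma 1, $Lu_j$ is an odd, $(1+o(1))$-Lipschitz function of $r$. Gaussian concentration gives
$$\mathbb P(|u_j|>\alpha)\le2e^{-(1-o(1))\alpha^2(1+\eta)^2\ell}=o(s/p).$$
So with probability $1-o(1)$, the set $J=\{j\in K:|u_j|>\alpha\}$ has at most $s$ elements. By $\chi^2$ tail bounds and a union bound, also with probability $1-o(1)$,
$$\|r\|\le2\omega\sqrt n,\qquad\max_{J'\subseteq K,\ |J'|\le s}\|\Pi_{J'}r\|^2\le Cs\ell\,\omega^2=o(n\omega^2).$$
On these events $\sum_ju_j^2\le Cp\,\omega^2/L^2\le Cp/\ell$. Lemmas 2 and 3 now show that $\|G_K(r)-r\|$ has median $o(\omega\sqrt n)$. This quantity is 1-Lipschitz in $r$ by Lemma 1. Hence, for any fixed $\gamma'>0$,
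$$\|G_K(r)-r\|\le\gamma'\omega\sqrt n\qquad\text{and}\qquad\|r\|\le2\omega\sqrt n, \tag{18}$$
except with probability $e^{-\gamma'^2n/8}+e^{-n/2}$.

For a unit vector $z\in\mathbb R^I$, Gaussian regression gives
$$A_Iz=\frac{z^\top\delta}{n\omega^2}\,r+\xi,$$
where $\xi$ is independent of $r$ and has independent centred normal entries of variance at most $1/n$. Given $r$ satisfying (18), we obtain, except with probability $2e^{-(D+4)s\ell}$,
$$\big|(A_Iz)^\top(G_K(r)-r)\big|\le4\gamma'R+\gamma'\omega\sqrt{2(D+4)s\ell}.$$
By (17), $\omega\sqrt{s\ell}\le R$. The right side is therefore at most $\gamma R/4$ for small $\gamma'$.

Take a union bound over $I$, a $\frac12$-net of unit vectors $z$, and a $\gamma R/4$-net of vectors $\delta$. There are at most $e^{3s\ell}$ triples, and $s\ell=o(n)$. On $\mathcal E$, the map $\delta\mapsto A_I^\top(G_K(r_\delta)-r_\delta)$ is 2-Lipschitz, so the bound extends from the nets. ∎

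Sections B.2 and B.3 are deterministic on the event of Lemma 4.

### B.2 Coordinates in an admissible set

Let $\delta^\circ=x^*-x^\circ$ and $g=\delta^\circ+w$. Then $\|\delta^\circ\|\le R$, and $g$ is a subgradient of $L\|\cdot\|_1$ at $x^\circ$ with $|g_j|\le\alpha L$ outside $S$. For admissible $I$ and $K=I^c$, regard $\delta^\circ$ as a vector in $\mathbb R^I$ and define
$$\Phi(\delta)=A_I^\top G_K(r_\delta)-g_I .$$
By Lemma 1, $\Phi$ is monotone and 2-Lipschitz. Fix $\gamma\le\frac15$. Lemma 4, (E3) and (E4) give
$$\|\Phi(\delta)-(\delta-\delta^\circ)\|\le2\gamma R\qquad\text{for }\|\delta\|\le2R .$$
Write $d=\|\delta-\delta^\circ\|$. Monotonicity along rays from $\delta^\circ$ yields, for every $\delta$,
$$(\delta-\delta^\circ)^\top\Phi(\delta)\ge d\,\big(\min(d,R)-2\gamma R\big). \tag{19}$$

Now let $\delta=x_I^*-x_I$ in the full model, so that $\delta-\delta^\circ=x^\circ_I-x_I$. We claim that
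$$\big\langle(\delta-\delta^\circ)^\top\Phi(\delta)\big\rangle\le2\gamma R\langle d\rangle+C_\gamma sv. \tag{20}$$

In case (P), we integrate by parts, as in [5], in the marginal density of $x_I$:
$$|I|\,v=\big\langle(x_I-x_I^\circ)^\top(L\operatorname{sgn}x_I-g_I)\big\rangle+\big\langle(\delta-\delta^\circ)^\top\Phi(\delta)\big\rangle .$$
The first term on the right is non-negative by monotonicity of subgradients, which proves (20).

In case (S), $\Phi(\delta)=Lu_I-g_I$. If $|u_j|>1-\gamma$, comparison of $u_j$ with $\operatorname{sgn}x_j$ gives
$$(x_j^\circ-x_j)(Lu_j-g_j)\le\gamma L|x_j-x_j^\circ| .$$
Otherwise $|x_j|\le bh(1-\gamma)$ and $x_j^\circ(Lu_j-g_j)\le0$, so the same product is at most $2vh(1-\gamma)$. Summing over $I$ proves (20).

Since $sv=R^2b/L=o(R^2)$, (19) and (20) give
$$\big\langle d\,(\min(d,R)-4\gamma R)\big\rangle\le o(R^2).$$
The integrand is at least $\gamma Rd-25\gamma^2R^2$, as is seen by treating $d\ge5\gamma R$ and $d<5\gamma R$ separately. Hence $\langle d\rangle\le26\gamma R$. In case (P) the law of $x_I$ is log-concave, so Borell's lemma [19] gives $\langle d^2\rangle\le C\langle d\rangle^2$; in case (S) this is trivial. Moreover, (12) and (14) give $Lu_I-g_I=\langle\Phi(\delta)\rangle$, which has norm at most $2\gamma R+2\langle d\rangle$. Letting $\gamma\to0$ slowly, we obtain, simultaneously for all admissible $I$,
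$$\big\langle\|x_I-x_I^\circ\|^2\big\rangle=o(R^2),\qquad\|Lu_I-g_I\|=o(R). \tag{21}$$

### B.3 The remaining coordinates

Fewer than $s$ indices outside $S$ have $|u_j|>\beta$. Otherwise, adjoining $s$ of them to $S$ would give $\|Lu_I-g_I\|\ge(\beta-\alpha)R$, contrary to (21). Let $I$ consist of $S$ and these indices, and let $K=I^c$. Then $I$ is admissible, and Lemma 2 for the full model applies to every $j\in K$.

Put $N^2=n+R^2$ and $r^\circ=y-Ax^\circ=\varepsilon+A\delta^\circ$, so that $\|r^\circ\|\le CN$. By (14), Lemma 1 and (21), $\|G(y)\|\le CN$. Thus (12) gives
$$\sum_ju_j^2\le\frac{CpN^2}{nL^2}\le\frac{Cp}\ell .$$

Let $\Sigma=T\mathbb 1+A_KV_KA_K^\top$ and $\zeta=v\Sigma^{-1}r_\delta$. Then
$$\zeta-r^\circ=(v\Sigma^{-1}r^\circ-r^\circ)+v\Sigma^{-1}A_I(\delta-\delta^\circ).$$
Lemma 1 holds conditionally on $x_I$. We may therefore apply Lemma 3 with $J=\emptyset$ to the first term, and (21) to the second. This gives $\langle\|\zeta-r^\circ\|^2\rangle=o(N^2)$.

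For $j\in K$, applying (12) conditionally on $x_I$ gives
$$v\tilde x_j-2b^2a_j^\top r^\circ=\big(\langle V_j\rangle-2b^2\big)a_j^\top r^\circ+\big\langle V_j\,a_j^\top(\zeta-r^\circ)\big\rangle .$$
For each term on the right, the sum of squares over $j$ is $o(b^4N^2p/n)$. For the first term this follows from (16) and (11), and for the second from (16), Cauchy–Schwarz and (E1). Since $2b^2/v=\kappa n/p$,
$$\Big\|\tilde x_K-\kappa\frac npA_K^\top r^\circ\Big\|^2=o\Big(\kappa^2\frac npN^2\Big). \tag{22}$$

Equations (21) and (22), together with $\|A_I^\top r^\circ\|\le CR$, prove (4). By (E1) and (E3), they also give, with errors measured in norm,
$$\tilde x-x^*=-\delta^\circ+\kappa\frac npA^\top\varepsilon+o\Big(R+\frac{\kappa n}{\sqrt p}\Big),$$
$$A(\tilde x-x^*)=-(1-\kappa)A\delta^\circ+\kappa\varepsilon+o\big(R+\kappa\sqrt n\big).$$
By (E4), $\varepsilon^\top A\delta^\circ=o(R^2)$. Squaring proves (5) and (6).

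In case (P), Lemma 2 and $\sum_j|u_j|=o(p)$ give $\sum_{j\in K}\langle x_j^2\rangle=(1+o(1))\,2pb^2$. With (21), this proves (7).

### B.4 Simultaneous validity

Only the event of Lemma 4 depends on $(T,b)$. Let a dot denote $T\partial_T$ or $b\partial_b$, so that $|\dot v|\le2v$.

In case (P), at fixed $W$ we have $0\preceq\dot\Sigma\preceq2\Sigma$. The derivative of $\Sigma^{-1}$ therefore has norm at most $2\|\Sigma^{-1}\|$, and that of $\ln\mathcal N(r;0,\Sigma)$ has modulus at most $n+r^\top\Sigma^{-1}r$. By (12) and Lemma 1,
$$\|\dot G_K(r)\|\le C\|r\|\big(n+\|r\|^2/v\big).$$

In case (S), put $H=v(\nabla G_K)^{-1}$. Implicit differentiation shows that $H\dot\theta$ equals $-T\theta$ or $2T\theta-r-H\theta$. Since $\|H^{-1}\|\le2/v$ and $\|\theta\|\le2\|r\|/v$, we get $\|\dot G_K(r)\|\le C\|r\|$.

The change of units in A.1 preserves polynomial ranges of the hyper-parameters. On such a range, these derivatives are at most $p^{O(1)}$ for the vectors $r_\delta$ of Lemma 4. It therefore suffices to apply that lemma on a net in $(\ln T,\ln b)$ with $p^{O(1)}\le e^{O(s\ell)}$ points, with $D$ sufficiently large. ∎

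## C Proofs of the corollaries

We return to the original units. Theorem 1 holds uniformly for each fixed $\eta$, and hence also for $\eta=\eta_n\downarrow0$ sufficiently slowly.

### C.1 A lower bound in the null space of the design

Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $Q=\mathbb 1-\Pi$. By (E1),
$$\|z\|^2=\|Qz\|^2+(1+o(1))\,\|Az\|^2/p\qquad\text{for all }z\in\mathbb R^p. \tag{23}$$

**Lemma 5.** *For every sequence of estimators $\tilde x$ and every $\gamma>0$,*
$$\sup_{x^*}\mathbb P\big(\|Q(\tilde x-x^*)\|^2>(1-\gamma)\rho\big)\to1 .$$

*Proof.* By (23) and (E3), $\|z\|\le(1+o(1))\|Qz\|$ for all $2s$-sparse $z$. So the map $Qx\mapsto x$, defined for $s$-sparse $x$, is $(1+o(1))$-Lipschitz. By Kirszbraun's theorem it extends to the point $Q\tilde x$ with the same constant. The closed convex set of points $x'$ satisfying
$$\|x'-x\|\le(1+o(1))\,\|Q(\tilde x-x)\|\qquad\text{for all }s\text{-sparse }x$$
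is therefore non-empty. Its element of least norm is an estimator; set it to zero if (E1) or (E3) fails. Apply (2) to this estimator. ∎

### C.2 Proof of Corollary 1

Choose $\mu$ as the larger root of $\mu_{\rm eff}=(1+\eta_n)\mu_0\max(1,\sqrt{\tau_c/\tau})$. Then $\kappa\le\frac12$, and (8) gives $\kappa\le\tau_c/(2\tau)$. Equation (5) proves that (9) is sufficient, and gives the upper bound in the last statement.

For the matching lower bound, recall that $\mu_{\rm eff}^2\ge\mu_0^2\tau_c/\tau$ for every $\mu$. When $\tau_c/\tau$ exceeds 1 by a fixed amount, apply (5) to a signal with $s$ entries equal to $2\mu_{\rm eff}$. Otherwise use (2).

Now suppose that $\tilde x$ is exactly minimax. The same signal shows that $\limsup\mu_{\rm eff}/\mu_0\le1$. By (8), this implies the first condition in (9), and also
$$\kappa\ge(1-o(1))\,\frac{\tau_c}{4\tau}.$$

Lemma 1 holds for all hyper-parameters. With (13), it shows that the map $\varepsilon\mapsto A(\tilde x-x^*)$ has a symmetric Jacobian bounded below by
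$$1-(1-\kappa)(1+\kappa\gamma_n)\ge\kappa/2 .$$
At least one of the noise vectors $\pm\varepsilon$ therefore gives $\|A(\tilde x-x^*)\|\ge\kappa\|\varepsilon\|/2$. By symmetry of the noise, (23) and Lemma 5, there is a signal for which
$$\|\tilde x-x^*\|^2\ge(1-\gamma)\rho+\frac{\kappa^2\sigma^2n}{5p}$$
with probability at least $\frac12-o(1)$. Since $\gamma$ is arbitrary, $\kappa^2\sigma^2n/p=o(\rho)$. This gives the second condition in (9). ∎

### C.3 Proof of Corollary 2

Since $\mu\|x^*\|_1\le\mu\sqrt s\,\|x^*\|\to0$, with probability tending to one
$$\min\mathcal L\le\mathcal L(x^*)=\big(\tfrac12+o(1)\big)\sigma^2 .$$
Hence $\tau\ge(2-o(1))p/\sigma^2=(\frac12-o(1))\,\ell\,\tau_c$.

Every $x$ satisfies either $\|Ax\|\le\|y\|/2$ or $\|x\|_1\ge\|y\|/(2\max_j\|A_{\bullet j}\|)$, where $A_{\bullet j}$ is the $j$th column. Thus $\min\mathcal L$ is at least a constant times $\mu$, and $\tau\le p^2$. The simultaneous form of Theorem 1 therefore applies. Finally,
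$$\kappa\le\frac{\mu_{\rm eff}}{\mu}-1=\frac{p}{2n\mu^2\tau}\le\frac{1+o(1)}{2\ell},$$
and (5) gives the claim. ∎

### C.4 Proof of Corollary 3

Here $\kappa=1$ and $\mu_{\rm eff}=(1+\eta_n)\mu_0$, so (5) gives the upper bound. Any interpolating estimator satisfies $A(\tilde x-x^*)=\varepsilon$. By (23), its loss is
$$\|Q(\tilde x-x^*)\|^2+(1+o(1))\,\sigma^2n/p,$$
and Lemma 5 gives the lower bound. ∎
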